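# The Hamiltonian check for stable manifolds singles out the symplectic Runge–Kutta methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note we ask when a small value of the Hamiltonian on a computed stable manifold guarantees a nearly optimal feedback. We consider constant step sizes and computed manifolds that are graphs over the state space. If the algorithm is symplectic and the Hamiltonian is at most $\delta<1$ times the state cost in modulus, then the feedback is optimal up to the factor $(1+\delta)/(1-\delta)$ among trajectories in the checked region. Our main result is the converse. For every consistent non-symplectic Runge–Kutta method, every step size and every positive tolerance, there are polynomial problems that pass the check on a domain containing the computed and the optimal trajectory, while the ratio of their costs is arbitrarily large. For the classical fourth order method with any small step, we give a problem where the Hamiltonian vanishes identically on the computed manifold and the feedback has an error of exact order four.

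## 1. Introduction

The optimal feedback of an infinite horizon control problem is determined by the stabilizing solution of a Hamilton–Jacobi equation $H(x,\nabla V)=0$. The graph of $\nabla V$ is a stable manifold of the associated Hamiltonian system. Sakamoto and van der Schaft [13] approximate this manifold by an iteration. Chen and Zhu [2] use the iteration only near the equilibrium, and continue the manifold by integrating backward in time with a symplectic algorithm.

Accuracy is judged in these works by the *Hamiltonian check* [2, 12, 13]: a computed trajectory is kept as long as $H$ stays close to zero. The comparison of the Störmer–Verlet scheme with RK45 in [2] also rests on this test. However, $H=0$ is one equation, while the stable manifold has codimension $d$. We therefore ask for which algorithms the check says anything about the controller.

Several benefits of symplectic algorithms in optimal control are known. They yield exact discrete gradients [14] and preserve bifurcations of boundary value problems [7]. For the symplectic Euler scheme on a finite horizon there is an asymptotic a posteriori error expansion [5]. On the other hand, Chyba, Hairer and Vilmart [3] found that their advantage in accuracy depends on the problem. Closest to our question are the results of Navasca [9] and Oishi and Sakamoto [11], who show that the local stable manifold of a discrete-time control problem is the graph of a gradient. In the opposite direction, the energy-preserving Runge–Kutta methods of [1] pass the check automatically on polynomial problems of bounded degree. We know of no earlier result that decides the question for general Runge–Kutta methods.

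In this note we show that, among consistent Runge–Kutta methods with constant step, the check bounds the cost of the controller if and only if the method is symplectic. Sufficiency (Theorem 3.1) follows quickly from known ideas and also covers the Störmer–Verlet scheme. The main point is necessity (Theorem 4.1). It holds for methods of any order, and even for those that are conjugate to symplectic ones.

Section 2 fixes the setting. Sections 3 and 4 treat symplectic and non-symplectic algorithms. Section 5 gives explicit problems for the classical fourth order method and for the formula behind RK45. Theorem 4.1 is proved in the Appendix.

## 2. The Hamilton–Jacobi equation and the computed stable manifolds

Consider
$$
\dot x=f(x)+g(x)u,\qquad J(x_0,u)=\int_0^\infty\Big(q(x)+\tfrac12|u|^2\Big)dt,\qquad x(0)=x_0\in\mathbb R^d,
$$
with smooth data and $f(0)=0$, $q(0)=0$, $\nabla q(0)=0$. The Hamiltonian is
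$$
H(x,p)=p^Tf-\tfrac12|g^Tp|^2+q .
$$
For all $p$ and $u$,
$$
p^T(f+gu)+q+\tfrac12|u|^2=H(x,p)+\tfrac12|u+g^Tp|^2. \tag{2.1}
$$

Apply a one-step method with step $-h<0$ to $\dot x=H_p$, $\dot p=-H_x$, and let $\Phi$ be the inverse of this step. If the error of the local starting values is neglected, backward integration traces the stable manifold of $\Phi$.

**Definition 2.1.** Let $0$ be a hyperbolic fixed point of $\Phi$, and let $\Omega\ni0$ be a domain. A *computed stable manifold* over $\Omega$ is the graph of a smooth map $\alpha:\Omega\to\mathbb R^d$, $\alpha(0)=0$, on which $\Phi^n\to0$ locally uniformly. Its controller and its residual are
$$
u_h=-g^T\alpha,\qquad \rho(x)=H(x,\alpha(x)).
$$
It *passes the check with tolerance $\delta$ on $\Omega$* if $q>0$ on $\Omega\setminus\{0\}$ and $|\rho|\le\delta q$ on $\Omega$.

Measuring $\rho$ against $q$ makes $\delta$ independent of the units of time and cost. Our counterexamples also pass the check in the absolute form used in [2].

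For an $s$-stage Runge–Kutta method $(A,b)$ with $b^T\mathbf 1=1$, put
$$
S(z)=(I-zA)^{-1}\mathbf 1,\qquad R(z)=1+zb^TS(z),\qquad M=(b_ia_{ij}+b_ja_{ji}-b_ib_j)_{i,j}.
$$
Products of vectors in $\mathbb R^s$ are taken componentwise. We merge stages that coincide for every differential equation. Then
$$
\text{the only $A$-invariant subalgebra of $\mathbb R^s$ containing $\mathbf 1$ is $\mathbb R^s$.} \tag{2.2}
$$
Indeed, a subalgebra containing $\mathbf 1$ consists of the vectors that are constant on the blocks of a partition. If it is $A$-invariant, the stages in each block can be merged.

After this reduction, the method is symplectic if and only if $M=0$ [4, Sections VI.4 and VI.7]. The map $\Phi$ is a step of size $h$ of the adjoint method $(\mathbf 1b^T-A,b)$, which also satisfies (2.2) and has the matrix $-M$. We shall often use that Runge–Kutta methods commute with affine changes of variables.

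Our problems are built from their solutions, as in the converse approach of [10]. Given $g$, a globally asymptotically stable vector field $F$ and a function $V=O(|x|^2)$, set
$$
f=F+gg^T\nabla V,\qquad q=-F^T\nabla V-\tfrac12|g^T\nabla V|^2. \tag{2.3}
$$
Then
$$
H=(p-\nabla V)^TF-\tfrac12|g^T(p-\nabla V)|^2. \tag{2.4}
$$
The exact stable manifold is $p=\nabla V$, and $u_*=-g^T\nabla V$ gives the closed loop $\dot x=F$. By (2.1), every control that steers $x_0$ to $0$ satisfies
$$
J(x_0,u)=V(x_0)+\tfrac12\int_0^\infty|u-u_*(x)|^2dt. \tag{2.5}
$$
So $u_*$ is optimal among these controls. The quadratic part of $V$ can be removed from (2.4) by a linear shift of $p$. Hence it affects neither $\alpha-\nabla V$ nor $\rho$.

## 3. The Hamiltonian check for symplectic algorithms

**Assumption 1.** $\Phi$ is smooth on a simply connected open set containing the computed stable manifold and all its forward iterates.

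**Theorem 3.1.** *Let $\Phi$ be symplectic and satisfy Assumption 1. Then $\alpha=\nabla W$ for a function $W$ on $\Omega$.*

*Suppose also that the check is passed on $\Omega$ with tolerance $\delta<1$, and that the trajectory from $x_0$ under $u_h$ stays in a compact subset of $\Omega$. Then this trajectory tends to $0$, and*
$$
J(x_0,u_h)\le\frac{1+\delta}{1-\delta}\,J(x_0,u)
$$
*for every control $u$ that steers $x_0$ to $0$ within $\Omega$.*

*Proof.* The form $\Phi^*(p\,dx)-p\,dx$ is closed, hence exact. So the integral of $p\,dx$ over a loop $\Gamma$ in the graph equals its integral over $\Phi^n\Gamma$. For large $n$ the loop $\Phi^n\Gamma$ lies in the local stable manifold, where lengths decay geometrically. The integral is therefore zero, and $\alpha=\nabla W$ with $W(0)=0$.

Write $\ell=q+\frac12|u|^2$. By (2.1), along any trajectory in $\Omega$,
$$
\tfrac{d}{dt}W=-\ell+\rho+\tfrac12|u-u_h(x)|^2. \tag{3.1}
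$$
For $u=u_h$ this is at most $-(1-\delta)\ell$. Thus $\int q\,dt<\infty$. Since the velocity is bounded and $q>0$ away from $0$, the trajectory tends to $0$, and $(1-\delta)J(x_0,u_h)\le W(x_0)$. For general $u$, (3.1) is at least $-(1+\delta)\ell$, so $W(x_0)\le(1+\delta)J(x_0,u)$. $\square$

**Remark 3.1.** The first half of the proof is the argument of [9, 11] in global form. The second is a verification argument as in relaxed dynamic programming [6]. By (3.1), $u_h$ is exactly optimal, in the same sense, for the state cost $q-\rho$. For a symplectic algorithm the check thus measures an exact backward error.

## 4. Failure of the check for non-symplectic algorithms

**Theorem 4.1.** *Let a consistent Runge–Kutta method be non-symplectic, and let $h>0$.*

*(i) There are a ball $\Omega$ centred at $0$, a point $x_0\in\Omega\setminus\{0\}$ and $c_0>0$ with the following property. For every $\delta>0$, some problem passes the check with tolerance $\delta$ on $\Omega$ and has*
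$$J(x_0,u_h)\ge(1+c_0)\,J(x_0,u_*).$$

*(ii) For every $\delta>0$ and $K>0$, some problem passes the check with tolerance $\delta$ on a bounded domain $\Omega$ and has, for some $x_0\in\Omega\setminus\{0\}$,*
$$J(x_0,u_h)\ge K\,J(x_0,u_*).$$

*In both cases the trajectories from $x_0$ under $u_h$ and $u_*$ stay in $\Omega$ and tend to $0$. The problems have the form (2.3), with one input and polynomial data whose dimension and degree are bounded in terms of the method. The origin is hyperbolic and $\Phi$ is a polynomial automorphism. The whole stable manifold of $\Phi$ is a polynomial graph over $\mathbb R^d$, and $|\rho(x)|\le\delta$ for $|x|\le1/\delta$.*

The proof is given in the Appendix. It starts from a Hamiltonian with an affine symmetry. Every Runge–Kutta method respects the symmetry, but a non-symplectic one fails to conserve the associated quadratic momentum. The error in this momentum enters the controller. The symmetry makes the residual independent of the conjugate coordinate, and a correction of the cost then cancels the residual without changing that error.

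**Corollary 4.1.** *Fix a consistent Runge–Kutta method and $h>0$. Over all problems satisfying Assumption 1, the following are equivalent.*

1. *The method is symplectic.*
2. *Every computed stable manifold is the graph of a gradient.*
3. *There are $\delta>0$ and $K<\infty$ such that passing the check with tolerance $\delta$ implies $J(x_0,u_h)\le KJ(x_0,u)$ for all $x_0$ and $u$ as in Theorem 3.1.*

*Proof.* The two halves of the proof of Theorem 3.1 give $1\Rightarrow2\Rightarrow3$. Theorem 4.1(ii) gives $3\Rightarrow1$. $\square$

**Remark 4.1.** The trapezoidal rule is conjugate to the symplectic midpoint rule and shares its long-time energy behaviour [4, Section VI.8]. Theorem 4.1 applies to it nevertheless. So good energy conservation does not make the check valid.

**Remark 4.2.** In (ii), $\Omega$ is a possibly thin neighbourhood of an invariant surface, and $q$ need not be positive outside it. Part (i) has no such feature. In both parts some closed-loop eigenvalues tend to zero with $\delta$. The bound in Theorem 3.1 does not depend on the eigenvalues, and Theorem 5.1 below gives a failure with no slow mode.

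## 5. Examples

Let $x=(\xi,y)\in\mathbb R^2\times\mathbb R$ and consider
$$
\begin{gathered}
\dot\xi_1=-\xi_1-\omega\xi_2,\qquad \dot\xi_2=\omega\xi_1-\xi_2,\qquad \dot y=|\xi|^2+u,\\
q=\tfrac12\kappa^2y^2+(1+2y)|\xi|^2+(4\mu-\tfrac12)|\xi|^4 .
\end{gathered}\tag{5.1}
$$
This is (2.3) with $F=(\dot\xi,-\kappa y)$ and $V=\frac12\kappa y^2+\frac12|\xi|^2+y|\xi|^2+\mu|\xi|^4$. For $\kappa>0$ the optimal controller is $u_*=-\kappa y-|\xi|^2$.

Remove the quadratic part of $V$. Put $v=\xi_1+i\xi_2$ and $\nu=-1+i\omega$, and let $\pi,\bar\pi,\eta$ be the momenta of $v,\bar v,y$. Then
$$
H=\nu v\pi+\bar\nu\bar v\bar\pi-\kappa y\eta+(2+\kappa)y|v|^2+4\mu|v|^4-\tfrac12(\eta-|v|^2)^2 .
$$
Hamilton's equations are triangular in the order $v,\eta,y,\pi$. For small $h$, the Runge–Kutta step of size $\tau=-h$ has an invariant graph
$$
\eta=a_0|v|^2,\qquad \pi=(a_1y+a_2|v|^2)\bar v ,
$$
whose coefficients are found one after another. For $\kappa>0$ it is the whole stable manifold of $\Phi$, by the argument that ends the proof of Lemma A.1.

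To express the coefficients, take coordinates $v_1,\dots,v_k$, possibly repeated, with linear rates $\nu_1,\dots,\nu_k$. Put $z_j=\tau\nu_j$, $Z=\sum z_j$ and
$$
C_j=b^T(I+z_jA)^{-1}\prod_{i\ne j}S(z_i),\qquad D_j=\prod_{i\ne j}R(z_i)-R(-z_j),\qquad \Delta_j=ZC_j-D_j .
$$
Note that $D_j=Z+O(h^2)$. By the invariance equation, a term $v_1\cdots v_k$ of $H$ contributes $-\tau(C_j/D_j)\prod_{i\ne j}v_i$ to the momentum of $v_j$. Its contribution of degree $k$ to $\rho$ is therefore $E\,v_1\cdots v_k$, where
$$
E(\nu_1,\dots,\nu_k)=1-\sum_j\frac{z_jC_j}{D_j}=-\sum_j\frac{z_j\Delta_j}{ZD_j}.
$$
Consequently
$$
\rho=(2+\kappa)E(-\kappa,\nu,\bar\nu)\,y|\xi|^2+\big(4\mu E(\nu,\nu,\bar\nu,\bar\nu)+r_0\big)|\xi|^4, \tag{5.2}
$$
where the real number $r_0$ comes from the last term of $H$ and does not depend on $\mu$. Moreover, for the rates $(-\kappa,\nu,\bar\nu)$,
$$
u_h-u_*=-(a_0-1)|\xi|^2,\qquad a_0-1=\Delta_1/D_1. \tag{5.3}
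$$
We shall also use the resolvent identity
$$
(z+e)\,b^T(I+zA)^{-1}S(e)=R(e)-R(-z). \tag{5.4}
$$

### 5.1. The classical fourth order method

**Theorem 5.1.** *Apply the classical Runge–Kutta method to (5.1) with $\kappa=1$. For every sufficiently small $h>0$ there are $\omega=\sqrt6+O(h)$ and $\mu=O(1)$ such that $H$ vanishes identically on the computed stable manifold over $\mathbb R^3$, while*
$$
u_h-u_*=-\Big(\frac7{12}h^4+O(h^5)\Big)|\xi|^2 .
$$

*Proof.* For this method $R$ is the Taylor polynomial of $e^z$ of degree four, and
$$
S(z)=\Big(1,\ 1+\tfrac z2,\ 1+\tfrac z2+\tfrac{z^2}4,\ 1+z+\tfrac{z^2}2+\tfrac{z^3}4\Big)^T,
$$
$$
b^T(I+zA)^{-1}=\Big(\tfrac16-\tfrac z6+\tfrac{z^2}{12}-\tfrac{z^3}{24},\ \tfrac13-\tfrac z6+\tfrac{z^2}{12},\ \tfrac13-\tfrac z6,\ \tfrac16\Big).
$$
Let $k\le4$ and $z=z_j$, and let $e_1,e_2,e_3$ be the elementary symmetric functions of the other $z_i$. Multiplying out gives
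$$
48\,b^T(I+zA)^{-1}\Big(\prod_{i\ne j}S(z_i)-S(e_1)\Big)=z^2e_2-z(e_1e_2-e_3)+2e_1^2e_2-e_2^2-3e_1e_3+O(h^5),
$$
$$
24\Big(\prod_{i\ne j}R(z_i)-R(e_1)\Big)=(e_1^2-e_2)(e_1e_2-e_3)+O(h^6).
$$
With (5.4) we obtain
$$
48\Delta_j=e_2\big[z^3+ze_1^2+e_2(e_1-z)\big]+e_3\big[z^2-2ze_1-e_1^2-2e_2\big]+O(h^6). \tag{5.5}
$$
Let $\sigma_i$ be the elementary symmetric functions of all of $z_1,\dots,z_k$. Summing over $j$ yields
$$
E=-\frac{\sigma_3(\sigma_1^2-\sigma_2)-3\sigma_1\sigma_4}{48\,\sigma_1}+O(h^5).
$$

For the rates $(-1,\nu,\bar\nu)$ we have $\sigma_1=-3\tau$, $\sigma_2=(3+\omega^2)\tau^2$, $\sigma_3=-(1+\omega^2)\tau^3$ and $\sigma_4=0$. Hence
$$
h^{-4}E(-1,\nu,\bar\nu)=\frac{(1+\omega^2)(\omega^2-6)}{144}+O(h).
$$
The left side is real and analytic near $(h,\omega)=(0,\sqrt6)$. By the implicit function theorem it vanishes at some $\omega=\sqrt6+O(h)$.

For the rates $(\nu,\nu,\bar\nu,\bar\nu)$ at $\omega^2=6$, the numbers $\sigma_i/\tau^i$ are $-4,18,-28,49$. So $E(\nu,\nu,\bar\nu,\bar\nu)=\frac{161}{48}h^4+O(h^5)\ne0$ for our $\omega$. A unique real $\mu$ therefore makes (5.2) vanish identically.

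To bound this $\mu$, compute $r_0$ from the problem with $\mu=0$. The exact coefficients $(1,1,0)$ satisfy the equations for $(a_0,a_1,a_2)$ up to the local error $O(h^5)$. These equations are triangular, with diagonal entries of exact order $h$ and couplings $O(h)$. So the coefficients have errors $O(h^4)$. Thus $r_0=O(h^4)$ and $\mu=O(1)$.

Finally, (5.5) with $z=-\tau$, $e_1=-2\tau$, $e_2=7\tau^2+O(h^3)$ and $e_3=0$ gives $\Delta_1=-\frac74\tau^5+O(h^6)$. Since $D_1=-3\tau+O(h^2)$, the claim follows from (5.3). $\square$

Here $q$ is positive definite on a ball independent of $h$, and all closed-loop eigenvalues have real part $-1$.

### 5.2. Explicit methods in the plane

Take $\omega=0$ and drop $\xi_2$ from (5.1). Formulas (5.2) and (5.3) remain valid.

**Proposition 5.1.** *Let a consistent explicit method have $s$ stages and $\deg R=s$. For all sufficiently small $h>0$, Theorem 4.1(i) holds with these planar problems.*

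This covers Euler's and Heun's methods. It also covers the six-stage fifth order Dormand–Prince formula that advances RK45, when it is run with constant step.

*Proof.* First let $\kappa=0$. Then $E(0,-1,-1)=0$ by (5.4). The $i$th entries of $S(h)$ and $b^T(I+hA)^{-1}$ have degrees at most $i-1$ and $s-i$. For the rates $(0,-1,-1)$ and $(-1,-1,-1,-1)$, the quantity $\Delta_1$ equals respectively
$$
2h\,b^TS(h)^2-R(h)^2+1,\qquad 4h\,b^T(I+hA)^{-1}S(h)^3-R(h)^3+R(-h).
$$
These polynomials have degrees $2s$ and $3s$, so neither vanishes for small $h>0$. Thus $a_0\ne1$, and we can fix $\mu$ so that $\rho\equiv0$ at $\kappa=0$.

Now let $\kappa>0$ be small. On a disc independent of $\kappa$ we have $q\ge\frac12(\kappa^2y^2+\xi^2)$. On any fixed disc, (5.2) gives $|\rho|\le C\kappa\xi^2$. Both trajectories from a small point $x_0=(\xi_0,0)$ stay in the first disc and tend to $0$. By (2.5) their costs differ by $(a_0-1)^2\xi_0^4/8$. This has a positive limit as $\kappa\to0$, while $V(x_0)$ does not depend on $\kappa$. $\square$

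## 6. Conclusion

For a symplectic algorithm, the Hamiltonian check bounds the cost of the controller within the checked region, with a constant that does not depend on the problem. No other consistent Runge–Kutta method with constant step admits such a bound. This supports the choice of algorithm in [2] on grounds other than long-time behaviour. It also shows that Hamiltonian values alone cannot rank symplectic against non-symplectic schemes. We have not proved the converse for partitioned methods, nor determined all methods for which the residual can vanish identically as in Theorem 5.1.

## Appendix. Proof of Theorem 4.1

Replacing $(f,g,q)$ by $(f/h,g/\sqrt h,q/h)$ divides $H$ by $h$ and only rescales time, so we may take $h=1$. We also pass to the adjoint method. Thus $\Phi$ is a step of size one of a consistent method $(A,b)$ with (2.2) and $M\ne0$.

Call a vector field $G$ on $\mathbb R^n$ *triangular with rate $\lambda$* if
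$$
G_j(\xi)=-\lambda\xi_j+N_j(\xi_1,\dots,\xi_{j-1})
$$
with polynomials $N_j=O(|\xi|^2)$. Except in the proof of Lemma A.2, $\lambda$ is positive. We take it so small that $I\pm tA$ are invertible and $0<R(-t)<1<R(t)$ for $0<t\le\lambda$.

### A.1. A class of solvable problems

Let $x=(\xi,\theta,y)\in\mathbb R^n\times\mathbb R\times\mathbb R$, where $\theta$ may be absent, and let $e_y$ be the last coordinate vector. For $0\le\kappa\le\lambda$ consider (2.4) with
$$
F=(G(\xi),-\kappa\theta,-\kappa y),\qquad g=\gamma(\xi)e_y,\qquad V=y\varphi(\xi,\theta)+\psi(\xi,\theta)+\tfrac\varepsilon2|x|^2 . \tag{A.1}
$$
Here $G$ is triangular with rate $\lambda$, and $\gamma,\varphi,\psi$ are polynomials. We require that $\varphi$ and $\psi$ vanish at $\xi=0$ and that $y\varphi+\psi=O(|x|^3)$. The momenta are denoted by $(\pi,p_\theta,\eta)$.

**Lemma A.1.** *The map $\Phi$ is a polynomial automorphism. It has a unique invariant polynomial graph $p=\varepsilon x+\beta(x)$ such that the component $\beta_y$ is independent of $y$, and the components $\beta_y,\beta_\theta$ vanish at $\xi=0$.*

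*The polynomials $\beta$ and $\rho$ do not depend on $\varepsilon$. They have bounded degree and coefficients smooth in $\kappa\in[0,\lambda]$. Each monomial of $\rho$ has degree at least two and contains some $\xi_j$. For $\kappa>0$ the origin is hyperbolic, and the graph is a computed stable manifold over $\mathbb R^d$ and the whole stable manifold of $\Phi$.*

*Proof.* By a shift of $p$ we may take $\varepsilon=0$. Order the variables as
$$
\xi_1,\dots,\xi_n,\ \theta,\ \eta,\ y,\ \pi_n,\dots,\pi_1,\ p_\theta .
$$
By (2.4), each variable $v$ satisfies $\dot v=\nu v+P$, where $P$ is a polynomial in the preceding variables with $P(0)=0$. The rate $\nu$ is $-\lambda$ for $\xi_j$, $-\kappa$ for $\theta$ and $y$, and the opposite for their momenta. For $v=\xi_j,\eta,p_\theta$ the polynomial $P$ vanishes at $\xi=0$.

The stage equations can therefore be solved successively, and
$$
v^+=R(\nu)v+b^T(I-\nu A)^{-1}\mathbf P, \tag{A.2}
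$$
where $\mathbf P$ is the vector of stage values of $P$. So $\Phi$ is a triangular polynomial automorphism.

We determine the momenta in the above order. Suppose that those preceding $v$ are known polynomials of the states. Then the states preceding $v$ evolve by a triangular polynomial map $\Psi$, and invariance reads
$$
\beta_v\circ\Psi-R(\nu)\beta_v=\text{a known polynomial}. \tag{A.3}
$$
Give these states positive weights that increase fast enough. Composition with $\Psi$ then multiplies each monomial by $R(-\lambda)^iR(-\kappa)^j$ and adds terms of lower weighted degree. Here $i$ is the degree in $\xi$, and $j$ is the degree in the other states.

For $v=\pi_l$ these multipliers are at most $1<R(\lambda)$. For $v=\eta,p_\theta$ we work in the invariant space of polynomials vanishing at $\xi=0$. There $i\ge1$, so the multipliers are less than $1\le R(\kappa)$. In either case (A.3) is an invertible linear system on each space of bounded weighted degree, for every $\kappa\in[0,\lambda]$. This proves existence, uniqueness and smooth dependence.

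Equation (A.3) at the origin gives $\beta(0)=0$, so $\rho=O(|x|^2)$. Every term of (2.4) vanishes on the graph at $\xi=0$.

Finally let $\kappa>0$. The diagonal of $\Phi$ lies in $(0,1)$ for the states and exceeds $1$ for the momenta. By triangularity, orbits on the graph tend to $0$ locally uniformly. Off the graph, the first nonzero deviation $v-\beta_v$ is multiplied by $R(\nu)>1$ at each step. $\square$

### A.2. Detecting the failure of symplecticity

Let $k(\xi)\in\mathbb R^s$ be the vector of stage values of $G_n$ in a step for $\dot\xi=G(\xi)$ starting at $\xi$.

**Lemma A.2.** *There are $n$ and $N_1,\dots,N_n$ such that $k^TMk\not\equiv0$ for all sufficiently small $\lambda$.*

*Proof.* Consider triangular fields with rate $0$, in any dimension, and the step starting at $(1,0,\dots,0)$. Then $\xi_1=1$ at all stages. Call $a\in\mathbb R^s$ *attainable* if it is the vector of stage values of some polynomial $P$ for some such field.

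Two such systems can be joined so that they share only $\xi_1$. Hence the attainable vectors form an algebra containing $\mathbf 1$. If we append a variable with derivative $\xi_1^2P$, its vector of stage values is $Aa$. So this algebra is $A$-invariant, and by (2.2) every vector is attainable.

Since $M$ is symmetric and nonzero, some $a$ has $a^TMa\ne0$. Attain it by $P$, and append a last variable with $N_n=\xi_1^2P$. Then $k(1,0,\dots,0)=a$ when $\lambda=0$. The lemma follows by continuity in $\lambda$. $\square$

### A.3. Cancelling a prescribed residual

For a polynomial $U(\xi)=O(|\xi|^3)$, let $LU$ be the residual of (A.1) when $\theta$ is absent, $\kappa=0$, $\varphi=0$ and $\psi=U$. With $\varepsilon=0$ we have $\eta=0$ on the graph, and
$$
\dot\pi=-G'(\xi)^T\pi+\nabla(G^T\nabla U),\qquad LU=(\beta_\xi-\nabla U)^TG .
$$
Thus $L$ is linear, and $LU$ is a polynomial in $\xi$.

**Lemma A.3.** *There is $m\ge2$, depending only on the method, such that for all but countably many $\lambda$ the operator $L$ is a bijection of the space of polynomials that are $O(|\xi|^{2m})$.*

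*Proof.* Let $U_j$, of degree $j$, be the lowest homogeneous part of $U$. By (A.2) and (A.3), $\beta_\xi$ has no terms of degree below $j-1$. Its part of degree $j-1$ is
$$
\frac{b^T(I-\lambda A)^{-1}S(-\lambda)^{j-1}}{R(\lambda)-R(-\lambda)^{j-1}}\;j\lambda\,\nabla U_j .
$$
By Euler's identity, $LU=j\lambda E_j(\lambda)U_j+O(|\xi|^{j+1})$, where
$$
E_j(\lambda)=1-j\lambda\,\frac{b^T(I-\lambda A)^{-1}S(-\lambda)^{j-1}}{R(\lambda)-R(-\lambda)^{j-1}} .
$$
With $c=A\mathbf 1$ and $t>0$ we have
$$
\lim_{j\to\infty}E_j(t/j)=1-\frac{t\sum_ib_ie^{-c_it}}{1-e^{-t}} .
$$
This is nonzero for some $t$, because $1-e^{-t}$ is not a linear combination of the functions $te^{-c_it}$. So there is $m\ge2$ such that $E_j$ is a nonzero rational function for all $j\ge2m$. If $\lambda$ avoids the zeros of these functions, then $L$ maps the space in question injectively into itself.

Give $\xi_j$ a positive weight $r_j$ at least equal to the weighted degree of $N_j$. Then the stage values of $\xi_j$ and $G_j$ have weighted degree at most $r_j$. Suppose that $U$ has weighted degree at most $r$. By descending induction on $j$, the $j$th entry of $\beta_\xi$ and the stage values of $\pi_j$ have weighted degree at most $r-r_j$. So $LU$ has weighted degree at most $r$.

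The space is therefore a union of finite-dimensional $L$-invariant subspaces, and injectivity implies surjectivity. $\square$

From now on we fix $m$, $\lambda$ and $G$ as in Lemmas A.2 and A.3, and put
$$
Q=\xi_n^2,\qquad \gamma=\xi_1^m .
$$

**Lemma A.4.** *Let $\theta$ be absent, $\kappa=0$ and $\varphi=Q$. There is a polynomial $\psi=U(\xi)=O(|\xi|^{2m})$ for which $\rho\equiv0$. Moreover,*
$$
\beta_y=Q+w(\xi),\qquad \beta_\xi=y\nabla Q+\chi(\xi),
$$
*with polynomials $w$ and $\chi$, and $w\not\equiv0$.*

*Proof.* Take $\varepsilon=0$ and, for the moment, any $U$. Then
$$
H=(\pi-y\nabla Q-\nabla U)^TG-\tfrac12\gamma^2(\eta-Q)^2, \tag{A.4}
$$
$$
\dot\eta=2\xi_nG_n,\qquad \dot y=-\gamma^2(\eta-Q),
$$
$$
\dot\pi=-G'^T\pi+y\nabla(G^T\nabla Q)+\nabla(G^T\nabla U)+\tfrac12\nabla_\xi\big(\gamma^2(\eta-Q)^2\big).
$$

Firstly, the stage values of $\xi_n$ are $\xi_n\mathbf 1+Ak$. Hence
$$
\eta^+-\eta=2\xi_nb^Tk+2\sum_ib_ik_i(Ak)_i,\qquad Q^+-Q=2\xi_nb^Tk+(b^Tk)^2 .
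$$
So $w=\beta_y-Q$ satisfies $w(\xi^+)-w(\xi)=k^TMk$. By Lemma A.2, $w\not\equiv0$.

Secondly, the map $(y,\pi)\mapsto(y+t,\pi+t\nabla Q)$ is canonical and preserves $H$. It is affine because $Q$ is quadratic, so it commutes with $\Phi$. By uniqueness it preserves the graph. Thus $\beta_\xi=y\nabla Q+\chi(\xi)$, and
$$
\rho=(\chi-\nabla U)^TG-\tfrac12\gamma^2w^2
$$
depends on $\xi$ alone. The polynomial $U$ enters only as an additive forcing in the linear equation for $\pi$. Therefore $\rho=\rho_0+LU$, where $\rho_0$ is the residual for $U=0$.

Finally, let $U=0$ and take a step from a point of the graph with $y=0$. The stage values of $\eta-Q$ are $O(|\xi|)$. Hence $y^+$, the stage values of $y$ and the forcing terms for $\pi$ are all $O(|\xi|^{2m})$. Invariance gives
$$
\chi(\xi^+)-\big(R(\lambda)I+O(|\xi|)\big)\chi(\xi)=O(|\xi|^{2m}).
$$
Since $R(-\lambda)^j\ne R(\lambda)$ for every $j\ge0$, comparison of lowest order terms shows that $\chi=O(|\xi|^{2m})$. So $\rho_0=O(|\xi|^{2m})$, and Lemma A.3 provides $U$ with $LU=-\rho_0$. $\square$

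### A.4. Proof of (i)

Keep $\varphi=Q$ and $\psi=U$ from Lemma A.4, and take $\varepsilon=1$ and $\kappa>0$. Put $q_0=\lambda|\xi|^2+\kappa y^2$. By (2.3),
$$
q=q_0+O(|x|\,|\xi|^2)
$$
uniformly in $\kappa$. Hence $q\ge q_0/2$ on a ball $\Omega$ independent of $\kappa$.

By Lemmas A.1 and A.4, the coefficients of $\rho$ are $O(\kappa)$. The form of its monomials gives, on any fixed ball,
$$
|\rho|\le C\kappa|\xi|\,|x|\le C'\sqrt\kappa\,q_0 . \tag{A.5}
$$
So both required bounds on $\rho$ hold for small $\kappa$.

Let $w_\kappa=\beta_y-\varphi$. Then $u_h-u_*=-\gamma w_\kappa$, and the closed loop under $u_h$ is
$$
\dot\xi=G(\xi),\qquad \dot y=-\kappa y-\gamma^2w_\kappa .
$$
Choose $x_0=(\xi_0,0)$ with $\xi_0$ small and $\gamma(\xi_0)w(\xi_0)\ne0$. Then $|\xi(t)|\le|\xi_0|e^{-\lambda t/2}$ and $|y(t)|\le C|\xi_0|^2$, uniformly in $\kappa$. So the trajectories under $u_h$ and $u_*$ stay in $\Omega$, and they tend to $0$ because $\kappa>0$. By (2.5) and Fatou's lemma,
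$$
\liminf_{\kappa\to0}\big(J(x_0,u_h)-J(x_0,u_*)\big)\ge\tfrac12\int_0^\infty(\gamma w)^2(\xi(t))\,dt>0 . \tag{A.6}
$$
Since $J(x_0,u_*)=V(x_0)>0$ does not depend on $\kappa$, part (i) follows.

### A.5. Proof of (ii)

We add three states so that the optimal cost becomes small while the loss (A.6) persists. Put $P_1=Q$ and $P_2=U$, and extend $G$ by
$$
\dot\zeta_i=Z_i(\xi,\zeta):=-\lambda\zeta_i+\lambda P_i+G^T\nabla P_i,\qquad i=1,2 .
$$
This is a triangular field with rate $\lambda$ in $\hat\xi=(\xi,\zeta)$. Use (A.1) with $x=(\hat\xi,\theta,y)$ and
$$
\varphi=\theta(Q-\zeta_1),\qquad \psi=\theta^2(U-\zeta_2).
$$

We first show that $\rho\equiv0$ and $\beta_y-\varphi=\theta w$ when $\kappa=0$. Take $\varepsilon=0$. The variable $\theta$ is constant at all stages, and $p_\theta$ enters no other equation. For fixed $\theta\ne0$, substitute
$$
y=\theta\tilde y,\qquad \eta=\theta(\tilde\eta-\zeta_1),\qquad \pi=\theta^2\tilde\pi,\qquad p_{\zeta_1}=\theta^2(\tilde p_1-\tilde y),\qquad p_{\zeta_2}=\theta^2(\tilde p_2-1).
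$$
This affine change multiplies the symplectic form by $\theta^2$. It turns $H$ into $\theta^2(\tilde H+\tilde p_1Z_1+\tilde p_2Z_2)$, where $\tilde H$ is (A.4) in the new variables.

Since $\dot{\tilde p}_i=\lambda\tilde p_i$, the subspace $\tilde p=0$ is preserved at all stages. On it, $(\xi,\tilde y,\tilde\pi,\tilde\eta)$ follows the step of Lemma A.4. So the relations
$$
\eta=\varphi+\theta w,\qquad \pi=\theta y\nabla Q+\theta^2\chi,\qquad p_{\zeta_1}=-\theta y,\qquad p_{\zeta_2}=-\theta^2
$$
are invariant and imply $H=0$. By continuity this also holds at $\theta=0$. By the unique solvability of (A.3), these polynomials are the corresponding components of $\beta$. This proves the claim.

It follows as before that (A.5) holds with $\hat\xi$ in place of $\xi$ and with
$$
q_0=\lambda|\hat\xi|^2+\kappa(\theta^2+y^2).
$$
The constants do not depend on $\varepsilon$.

Now let $0<\varepsilon\le1$ and $\kappa>0$. The surface $\Sigma=\{\zeta_1=Q,\ \zeta_2=U\}$ is invariant under every control, because $\frac d{dt}(\zeta_i-P_i)=-\lambda(\zeta_i-P_i)$. The polynomials $\varphi$ and $\psi$ vanish on $\Sigma$, and $F$ is tangent to it. So on $\Sigma$,
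$$
V=\tfrac\varepsilon2|x|^2,\qquad q=-\varepsilon F^Tx-\tfrac12\varepsilon^2\gamma^2y^2=\varepsilon\big(q_0+O(|x|\,|\hat\xi|^2)\big).
$$
Thus $q\ge\varepsilon q_0/2$ on $\Sigma\cap B$, for an open ball $B$ about $0$ independent of $\varepsilon$ and $\kappa$.

The quadratic part of $q$ at the origin is the positive definite form $\varepsilon q_0$. Hence the set
$$
\{0\}\cup\{x\in B:\ q>\varepsilon q_0/4\}
$$
is open, and it contains $\Sigma\cap B$. Let $\Omega$ be its component containing $0$. By (A.5), $|\rho|\le4C'\varepsilon^{-1}\sqrt\kappa\,q$ on $\Omega$.

Fix a small point $x_0\in\Sigma$ with $y_0=0$ and $\theta_0\gamma(\xi_0)w(\xi_0)\ne0$, independently of $\varepsilon$ and $\kappa$. As in part (i), both closed-loop trajectories stay in $\Sigma\cap B$ and tend to $0$. Therefore they stay in $\Omega$.

The loss $J(x_0,u_h)-J(x_0,u_*)$ does not depend on $\varepsilon$. Its lower limit as $\kappa\to0$ is at least $\theta_0^2$ times the positive quantity in (A.6). On the other hand, $J(x_0,u_*)=\frac\varepsilon2|x_0|^2$. Given $K$ and $\delta$, we choose first $\varepsilon$ and then $\kappa$ small enough. This proves (ii). $\square$
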